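# Least Squares Equivalence and Zero Residuals in Convex-Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized quantile regression is usually analyzed one penalty at a time, and its effective dimension is usually measured by the number of zero residuals. We compare the quantile fit under an arbitrary nonrandom convex penalty with a least squares fit that uses the same penalty and pseudo-responses built from the signs of the errors. The errors are independent, with densities that are positive and bounded near the quantile and continuous at it. They may be heteroscedastic and need no moments. If the least squares fit is uniformly consistent with high probability, also under slightly inflated noise, we obtain a Bahadur representation in mean absolute error. Our main theorem assumes bounded fitted values, together with Lindeberg and continuity conditions on the least squares problem alone. It shows that the two fits agree in squared error, and that the density-weighted number of zero residuals agrees with the least squares covariance penalty. Both errors are negligible relative to the sum of that penalty and the least squares risk, provided this sum diverges, and the failure probability is exponentially small in it. The proof uses a comparison inequality for the check loss that does not require convexity. We apply the results to quadratic penalties and to group-penalized varying coefficient models.

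## 1 Introduction

Regularized quantile regression is now a standard tool for smoothing and variable selection. Its theory has mostly been built by carrying results over from mean regression, with a new argument each time to deal with the kink of the check loss. The varying coefficient (VC) model is a typical case. Noh, Chung and Van Keilegom [19] penalized the Euclidean norm of each block of spline coefficients and recovered the oracle property known for least squares. To tune their estimator, they took the number of zero residuals as its effective dimension.

That choice goes back to a heuristic of Koenker, Ng and Portnoy [15]. For a polyhedral penalty, the count typically equals the number of active parameters. For the curved penalty of [19], it can vary while the active parameters stay the same. Li, Liu and Zhu [17] and Li and Zhu [18] showed, for kernel and $\ell_1$ penalties, that the count is the divergence of the fitted values. This makes it unbiased for the degrees of freedom of the quantile fit under normal errors, but it does not identify its size or show that it concentrates. Two questions therefore arise. When does a penalized quantile fit behave like a penalized least squares fit? And does the observed count measure the dimension of that fit?

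Earlier answers to the first question restrict the loss or the estimator. Cox [7] approximated M-type smoothing splines by least squares fits to pseudo-data. Oh, Nychka and Lee [20] extended this idea, and Bellec and Kuchibhotla [3] obtained first-order expansions for general convex penalties. These results need a smooth loss. For the check loss, the representation of Bahadur [1] and Kiefer [11] has been extended to linear and series regression [10, 5] and, locally, to quantile smoothing splines [22]. Padilla and Chatterjee [21] treated general convex constraints, obtaining risk bounds up to constant factors. On the second question, Bellec and Zhang [4] bounded the variance of the divergence of least squares estimators under Gaussian noise.

In this paper we address both questions for general convex penalties. Beyond a local condition on the error densities and a range restriction, our assumptions concern only the least squares problem. The general theorems involve no entropy bound, restricted eigenvalue or moment condition. To our knowledge, neither the equivalence of the two fits nor the identification of the count was known at this level of generality.

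Section 2 defines the two fits. Section 3 gives a finite-sample representation and a comparison inequality. The main theorem is in Section 4, and Section 5 applies it, in particular to the estimator of [19]. Section 6 lists what remains open. Proofs are collected in the Appendix.

## 2 Methodology

### 2.1 Penalized quantile regression

We condition on the covariates and write

$$Y_i=\theta_i^0+e_i,\qquad i=1,\dots,n.$$

The errors are independent, with distribution functions $F_i$ and densities $f_i$, and $F_i(0)=\tau\in(0,1)$. Let $\rho(t)=t(\tau-I(t<0))$ and $\tau_*=\min(\tau,1-\tau)$. For a closed proper convex function $g$ on $\mathbb R^n$, let $\hat\theta$ minimize

$$\sum_{i=1}^n\rho(Y_i-\theta_i)+g(\theta).\tag{2.1}$$

If there are several minimizers, we take the one of least Euclidean norm. A design matrix $\Pi$ and a penalty $\mathrm{pen}(\gamma)$ enter through $g(\theta)=\min\{\mathrm{pen}(\gamma):\Pi\gamma=\theta\}$, and constraints enter through infinite values of $g$. We do not require $g(\theta^0)<\infty$.

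Put $w_i=f_i(0)$. The number of zero residuals and its weighted version are

$$N=\sum_i I(Y_i=\hat\theta_i),\qquad N_w=\sum_i\frac{\tau(1-\tau)}{w_i}\,I(Y_i=\hat\theta_i).$$

### 2.2 The least squares counterpart

For $z\in\mathbb R^n$, let $\check\theta(z)$ minimize

$$\frac12\sum_{i=1}^n w_i\Big(\theta_i^0+\frac{z_i}{w_i}-\theta_i\Big)^2+g(\theta).\tag{2.2}$$

Let $\psi_i=\tau-I(e_i<0)$ and $\check\theta=\check\theta(\psi)$. This is the least squares fit to the pseudo-responses $Z_i=\theta_i^0+\psi_i/w_i$. As in [7], it is a theoretical device and cannot be computed from the data. Its covariance penalty, its risk and their sum are

$$D=E\langle\psi,\check\theta\rangle\ge0,\qquad R=E\|\check\theta-\theta^0\|_2^2,\qquad S=D+R.$$

If $w_i\equiv w$, its degrees of freedom in the usual sense [9] are

$$\mathrm{df}=\sum_i\frac{\mathrm{Cov}(\check\theta_i,Z_i)}{\mathrm{Var}(Z_i)}=\frac{wD}{\tau(1-\tau)}.$$

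We also need small perturbations of the noise. Let $\chi_i=2F_i(e_i)-1-\psi_i$. Then $|\chi_i|\le1$ and $E(\chi_i\mid\psi_i)=0$, and the law of $(\psi_i,\chi_i)$ depends only on $\tau$. We write

$$\check\theta^{a,b}=\check\theta\big((1+a)\psi+b\chi\big).$$

## 3 Finite-Sample Properties

Let $H(t)=\min(t^2,|t|)$. We use the following assumptions.

**(A1)** For all $i$ and $|t|\le2$, we have $0<c_1\le f_i(t)\le c_2$ and $|f_i(t)-w_i|\le\omega(|t|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.

**(A2)** The penalty $g$ is nonrandom, and $g(\theta)<\infty$ implies $\|\theta-\theta^0\|_\infty\le B$, where $B\ge1$.

The number 2 in (A1) only fixes the unit of measurement. Without loss of generality, $t\le\omega(t)\le c_2+2$ on $[0,2]$.

**Theorem 3.1** *Under (A1) and (A2), there are constants $c,C>0$, depending only on $\tau,c_1,c_2$, with the following property. For $0<\eta\le1$ and $0<\delta\le c\eta$, define $S_\eta=E\langle\psi,\check\theta^{\eta,0}\rangle+R$ and*

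$$\varepsilon=\omega(\delta)S_\eta+B\sum_{a\in\{0,\eta\}}\sum_i E\big[|\check\theta_i^{a,0}-\theta_i^0|\,I(|\check\theta_i^{a,0}-\theta_i^0|>\delta)\big].$$

*Then $\hat\theta-\check\theta=u+v$, where*

$$E\sum_iH(u_i)\le C\varepsilon,\qquad E\|v\|_1+EN\le C(S_\eta+\varepsilon/\eta).$$

The bound $B$ multiplies only a tail term, so the range restriction can be removed when that term is small.

**Corollary 3.2** *Assume (A1) with $\omega(t)=O(t)$, and fix $\eta\in(0,1]$. Let $g=g_n$ be nonrandom closed proper convex functions, with arbitrary domains, such that $S_\eta\ge1$. Suppose that $n^{-1}\le\delta_n\to0$ and*

$$P(\|\check\theta^{a,0}-\theta^0\|_\infty>\delta_n)\le n^{-5},\qquad a\in\{0,\eta\}.$$

*Then $\hat\theta$ exists with probability tending to one, and*

$$n^{-1}\|\hat\theta-\check\theta\|_1=O_p\big((\delta_nS_\eta/n)^{1/2}\big).$$

When the least squares error is evenly spread, so that $\delta_n\asymp(S_\eta\log n/n)^{1/2}$, this bound is $(S_\eta/n)^{3/4}(\log n)^{1/4}$. The exponent $3/4$ cannot be improved, since it is exact for a sample quantile [11].

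The next result does not need convexity. We state it for $\theta^0=0$, which is only a translation. Define

$$\ell_i(t)=\rho(e_i-t)-\rho(e_i),\qquad r_i(t)=E\ell_i(t)=\int_0^t(F_i(x)-\tau)\,dx,\qquad L(\theta)=\sum_i\ell_i(\theta_i).$$

For $a,b\in[0,1]$, let $\tilde r_i(0)=0$ and

$$\tilde r_i'(t)=\mathrm{sign}(t)\min\{|F_i(t)-\tau|,\ a\tau_*+b|F_i(t)-\tau|\}.$$

Thus $\tilde r_i\ge br_i$ everywhere, and $\tilde r_i=r_i$ on the interval $\mathcal I_i=\{t:|F_i(t)-\tau|\le a\tau_*\}$.

**Theorem 3.3** *Let $g$ be nonrandom, proper and lower semicontinuous with bounded domain, but not necessarily convex. Then*

$$E\min_\theta\{L(\theta)+g(\theta)\}\ge E\min_\theta\Big\{\sum_i\tilde r_i(\theta_i)-\langle(1+a)\psi+b\chi,\theta\rangle+g(\theta)\Big\},\tag{3.1}$$

$$E\min_\theta\{L(\theta)+g(\theta)\}\le E\min_{\theta\in\prod_i\mathcal I_i}\Big\{\sum_i r_i(\theta_i)-(1-a)\langle\psi,\theta\rangle+g(\theta)\Big\}.\tag{3.2}$$

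Under (A1), $r_i(t)\sim w_it^2/2$ near zero. For small $a,b>0$, both right-hand objectives are then locally close to (2.2). The usual route through symmetrization and contraction [16] loses a constant factor in the noise level. Here that factor is arbitrarily close to one.

## 4 Asymptotic Properties

We now let $g$, $\theta^0$ and the $F_i$ depend on $n$, while $\tau,c_1,c_2,\omega$ and $B$ stay fixed. Two conditions are imposed on the least squares problem.

**(A3)** There is $\eta_0>0$ such that, for every $\delta>0$, $|a|\le\eta_0$ and $0\le b\le\eta_0$,

$$E\,\#\{i:|\check\theta_i^{a,b}-\theta_i^0|>\delta\}=o(S).$$

**(A4)** As $\eta\to0$,

$$\Omega(\eta):=\limsup_n\ \sup_{|a|\le\eta,\ 0\le b\le\eta}\frac{|E\langle\psi,\check\theta^{a,b}-\check\theta\rangle|+|E\langle\chi,\check\theta^{a,b}-\check\theta\rangle|}{S}\to0.$$

Assumption (A3) is a Lindeberg condition, which excludes a dominant contribution from points of high leverage. Assumption (A4) says that the covariance between the fit and the noise does not jump when the noise is slightly changed.

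**Theorem 4.1** *Suppose that (A1)–(A4) hold and that $S\to\infty$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cS}$:*

*(a) every $\theta$ at which (2.1) is within $cS$ of its minimum satisfies $\|\theta-\check\theta\|_2^2\le\epsilon S$;*

*(b) $|N_w-D|\le\epsilon S$.*

When $D=O(R)$, part (a) transfers first-order results on the estimation error from least squares to quantile regression, including their constants. When $R=O(D)$ and the errors are identically distributed, part (b) gives

$$N/\mathrm{df}\to1\quad\text{in probability}.$$

Under heteroscedasticity, the correct weight of a zero residual is inversely proportional to the error density.

The exponential bound allows data-driven tuning. Let $\mathcal G_n$ be finite nonrandom families of penalties such that the assumptions hold along every sequence $g_n\in\mathcal G_n$. Then $c$ can be chosen uniformly over $\mathcal G_n$. Otherwise, members that fail with $c=1,1/2,1/3,\dots$ would form a sequence contradicting the theorem. If $\log|\mathcal G_n|=o(\min_{\mathcal G_n}S)$, both conclusions therefore hold simultaneously over $\mathcal G_n$ with probability tending to one.

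The proof reads properties of minimizers off perturbed optimal values, a strategy used for Gaussian problems in [6, 24]. Theorem 3.3 shows that all near-minimizers of (2.1) lie at almost the same weighted distance from $\theta^0$. They form a convex set, which must therefore have small diameter, and one of them is close to $\check\theta$. They also have almost the same gap between expected and observed loss. An exact product identity converts this gap into the count of zero residuals.

Uniform consistency of $\check\theta$ alone is not enough for (a). Take $\tau=1/2$, $\theta^0=0$ and errors uniform on $[-2,2]$. Let $g(\theta)=n^{-4}\sum_i i|\theta_i|$ on $\{\|\theta\|_1\le\sqrt n,\ \|\theta\|_\infty\le2\}$, and $g=\infty$ elsewhere. Least squares spreads the budget almost evenly, so $\|\check\theta\|_\infty\asymp n^{-1/2}$ and $S\asymp\sqrt n$. The quantile fit spends it on interpolating the first observations, and $\|\hat\theta-\check\theta\|_2^2$ is of order $\sqrt n$. The same example shows that the term $v$ in Theorem 3.1 is needed.

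## 5 Examples

In this section $\|\theta^0\|_\infty$ is bounded. The *restricted* version of a penalty adds the constraint $\|\theta\|_\infty\le B_0$, for a fixed $B_0\ge\|\theta^0\|_\infty+1$.

### 5.1 Quadratic penalties

Let $g$ be a convex quadratic function on a linear subspace. This covers linear quantile regression, penalized splines and kernel quantile regression. Here $\check\theta(z)=\check\theta(0)+Az$ for a positive semidefinite matrix $A$. The hat matrix is $AW$, where $W=\mathrm{diag}(w_i)$, and the bias is $\beta=\check\theta(0)-\theta^0$.

**Corollary 5.1** *Assume (A1), $\|\beta\|_\infty\to0$, $\max_iA_{ii}\log n\to0$ and $\mathrm{tr}A\to\infty$. Then Theorem 4.1 applies to the restricted penalty, with $S\asymp\mathrm{tr}A+\|\beta\|_2^2$. In particular,*

$$\sum_i w_i^{-1}I(Y_i=\hat\theta_i)=\mathrm{tr}A+o_p(S).$$

For identically distributed errors and $\|\beta\|_2^2=O(\mathrm{tr}A)$, the number of zero residuals is thus asymptotic to the trace of the hat matrix.

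### 5.2 Application to varying coefficient models

Let $\theta_i^0=\sum_{k=0}^pX_i^{(k)}\alpha_k(U_i)$, with $p$ fixed and $X_i^{(0)}=1$. The coefficient functions are continuous on $[0,1]$, nonzero for $1\le k\le s$ and zero for $k>s$. Let $\Pi$ be the design matrix obtained from $q$ B-splines of fixed degree with equally spaced knots. For weights $\nu=(\nu_1,\dots,\nu_p)$, the penalty is

$$g_\nu(\Pi\gamma)=n\sum_{k=1}^p\nu_k\|\gamma_k\|_2,$$

and $g_\nu=\infty$ off the column space of $\Pi$.

**(A5)** The covariates are bounded, the eigenvalues of $(q/n)\Pi^\top\Pi$ lie between two positive constants, and the support of each B-spline contains $O(n/q)$ of the $U_i$.

**Corollary 5.2** *Assume (A1), (A5), $q/\log n\to\infty$ and $q\log n/n\to0$. Let $\bar\nu=o(q^{-1/2})$ and $\mathcal N=[0,\bar\nu]^s\times[0,1]^{p-s}$. For the restricted penalties, $S_\nu\ge cq$ uniformly on $\mathcal N$, and*

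$$\sup_{\nu\in\mathcal N}\frac{\|\hat\theta_\nu-\check\theta_\nu\|_2^2}{S_\nu}=o_p(1),\qquad\max_{\nu\in\mathcal N'}\frac{|N_{w,\nu}-D_\nu|}{S_\nu}=o_p(1),$$

*where $\mathcal N'\subset\mathcal N$ is any nonrandom set of size $n^{O(1)}$.*

Consider the setting of [19], where the coefficients have Hölder smoothness $r>3/2$ and $q\asymp n^{1/(2r+1)}$. There (A5) holds with probability tending to one, by [12, Lemma A.4] and a binomial tail bound. The initial estimator is consistent [12]. Hence, for any data-driven $\lambda\le1$, the one-step SCAD weights lie in $\mathcal N$ with $\bar\nu=0$, again with probability tending to one.

For such weights the best spline approximation carries no penalty, so $S_\nu=O(q+nq^{-2r})=O(q)$. The restriction is inactive, because

$$\|\hat\theta_\nu-\check\theta_\nu\|_\infty\le C(q/n)^{1/2}\|\hat\theta_\nu-\check\theta_\nu\|_2=o_p(1).$$

The estimator of [19] therefore differs by $o_p(n^{-r/(2r+1)})$ in $L_2$ from the least squares group lasso with the corresponding weights, whether or not it selects the correct model. If the weights are rounded to a grid of polynomial size, its number of zero residuals is $\mathrm{df}_\nu+o_p(q)$.

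## 6 Conclusion and Future Work

Under (A1)–(A4), and with $S\to\infty$, a convex-penalized quantile fit equals a least squares fit to first order, and its zero residuals measure the dimension of that fit. Analyzing a new convex penalty then reduces to a problem with quadratic loss and bounded noise.

Several questions are left open. We compare fitted values, and do not show that the two fits select the same variables. The statement about the count is uniform over finite grids only, and Theorem 4.1 needs a bounded range. For nonconvex penalties we have proved only the comparison of optimal values in Theorem 3.3.

## Appendix

Except in the last two proofs, we translate so that $\theta^0=0$. Ties are then broken by the distance to a fixed point. We write $E_i$ for expectation over $e_i$ alone, $[t]_x^y$ for the point of $[x,y]$ nearest to $t$, and $\|\theta\|_w^2=\sum_iw_i\theta_i^2$. Put

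$$Q=L+g,\qquad M=\min Q,\qquad V(z)=\min_\theta\{\tfrac12\|\theta\|_w^2-\langle z,\theta\rangle+g(\theta)\}.$$

Let $x=\check\theta(z)$, so that $z-Wx\in\partial g(x)$. The subgradient inequality, the monotonicity of $\partial g$ and the definition of $V$ give, respectively,

$$g(\theta)-\langle z,\theta\rangle\ge V(z)-\sum_iw_i(x_i\theta_i-x_i^2/2),\tag{A.1}$$

$$\|\check\theta(z)-\check\theta(z')\|_w^2\le\langle z-z',\check\theta(z)-\check\theta(z')\rangle,\tag{A.2}$$

$$V(\psi)\le V(z)+\langle z-\psi,\check\theta(z)\rangle.\tag{A.3}$$

By Knight's identity [13], $\ell_i(t)=-\psi_it+\kappa_i(t)$. Here $\kappa_i(t)=|t-e_i|$ if $e_i$ lies between $0$ and $t$, and $\kappa_i(t)=0$ otherwise. In particular, $E\kappa_i(t)=r_i(t)$.

The first lemma is a version of the invariance property of regression quantiles [14].

**Lemma A.1** *Assume (A2) and fix all errors except $e_i$. There are $\underline y_i\le\overline y_i$ such that $\hat\theta_i=[e_i]_{\underline y_i}^{\overline y_i}$. The whole vector $\hat\theta$ is constant on $\{e_i<\underline y_i\}$ and on $\{e_i>\overline y_i\}$.*

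**Proof.** Suppose that $e_i>\hat\theta_i$, and move $e_i$ to any other value above $\hat\theta_i$. Near $\hat\theta$, the objective changes by a constant. By convexity, $\hat\theta$ is still a minimizer. The two sets of minimizers agree near $\hat\theta$, so $\hat\theta$ also remains the one selected by the convex tie-breaking rule.

Every $e_i>B$ has a positive residual. Hence all values of $e_i$ with a positive residual share one fit, and they form the half-line above its $i$th coordinate $\overline y_i$. Negative residuals are treated in the same way. The two half-lines are disjoint, and between them the residual is zero. □

Define

$$m_i=[0]_{\underline y_i}^{\overline y_i},\qquad v_i=\hat\theta_i-m_i,\qquad u_i=m_i-\check\theta_i.$$

The variable $m_i$ is independent of $e_i$, and $v_ie_i\ge0$. Moreover, either $\hat\theta_i=m_i$ or both lie between $0$ and $e_i$. In both cases $\kappa_i(\hat\theta_i)=\kappa_i(m_i)$. Consequently,

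$$\tau_*E\|v\|_1\le E\langle\psi,\hat\theta\rangle\le E\|v\|_1,\qquad E\kappa_i(\hat\theta_i)=Er_i(m_i).\tag{A.4}$$

**Lemma A.2** *Assume (A1) and (A2). For a bounded random vector $z$, write $x=\check\theta(z)$ and*

$$\varepsilon(z)=\omega(\delta)E\|x\|_2^2+B\,E\sum_i|x_i|I(|x_i|>\delta).$$

*For $\delta\le c$, with constants depending only on $\tau,c_1,c_2$,*

$$EM\ge EV(z)+E\langle z-\psi,\hat\theta\rangle+cE\sum_iH(m_i-x_i)-c_2\delta E\|v\|_1-C\varepsilon(z),\tag{A.5}$$

$$EM\le EQ(\check\theta)\le EV(\psi)+C\delta D+C\varepsilon(\psi).\tag{A.6}$$

**Proof.** By Knight's identity, (A.1) and (A.4),

$$EM\ge EV(z)+E\langle z-\psi,\hat\theta\rangle+E\sum_i\{r_i(m_i)-w_ix_im_i+w_ix_i^2/2-w_ix_iv_i\}.$$

We have $|w_ix_iv_i|\le c_2\delta|v_i|+2c_2B|x_i|I(|x_i|>\delta)$. Thus (A.5) follows once we show, dropping the index, that for $|m|\le B$,

$$r(m)-wxm+wx^2/2\ge cH(m-x)-C\omega(\delta)x^2-CB|x|I(|x|>\delta).\tag{A.7}$$

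Let $|x|\le\delta\le1$ and $d=m-x$. Since $r$ is convex and $r''\ge c_1$ on $[x-1,x+1]$,

$$r(m)-r(x)-r'(x)d\ge c_1H(d)/2.$$

Also $|r'(x)-wx|\le\omega(\delta)|x|$ and $|r(x)-wx^2/2|\le\omega(\delta)x^2$. The left side of (A.7) is therefore at least

$$c_1H(d)/2-\omega(\delta)|xd|-\omega(\delta)x^2.$$

For small $\delta$, considering $|d|\le1$ and $|d|>1$ separately gives $\omega(\delta)|xd|\le c_1H(d)/4+C\omega(\delta)x^2$. This proves (A.7) when $|x|\le\delta$. When $|x|>\delta$, it follows from $r(m)\ge c_1H(m)/2$, $H(m-x)\le H(m)+2|x|$ and $|wxm|\le c_2B|x|$.

For (A.6), note that

$$Q(\check\theta)=V(\psi)+\sum_i\{\kappa_i(\check\theta_i)-w_i\check\theta_i^2/2\}.$$

Given the other errors, $\check\theta_i$ takes a value $x^+$ when $e_i\ge0$ and a value $x^-$ otherwise. By (A.2), $h=x^+-x^-\ge0$. Furthermore,

$$E_i(\psi_i\check\theta_i)=\tau(1-\tau)h,\qquad E_i\kappa_i(\check\theta_i)=r_i(x^+\vee0)+r_i(x^-\wedge0).$$

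If $|x^+|,|x^-|\le\delta$, then $(x^+\vee0)^2+(x^-\wedge0)^2\le\check\theta_i^2+4\delta h$ for either value of $\check\theta_i$. Hence

$$E_i\kappa_i(\check\theta_i)\le\tfrac12(w_i+\omega(\delta))(E_i\check\theta_i^2+4\delta h).$$

Otherwise, $E_i\kappa_i(\check\theta_i)\le|x^+|+|x^-|\le CE_i[|\check\theta_i|I(|\check\theta_i|>\delta)]$. Summing over $i$ proves (A.6). □

**Proof of Theorem 3.1.** By (A.2), $D\le S_\eta$ and $E\|\check\theta^{\eta,0}\|_2^2\le CS_\eta$. Thus $\delta D$, $\varepsilon(\psi)$ and $\varepsilon((1+\eta)\psi)$ are all at most $C\varepsilon$.

Apply Lemma A.2 with $z=(1+\eta)\psi$. By (A.3) and (A.4),

$$(\eta\tau_*-c_2\delta)E\|v\|_1\le\eta S_\eta+C\varepsilon.$$

This gives the bound on $v$. Applying the lemma with $z=\psi$ then yields

$$E\sum_iH(u_i)\le C\delta E\|v\|_1+C\varepsilon\le C'\varepsilon.$$

It remains to bound $EN$. Let $K(x)=\min(x,\tau)-\tau x$, so that $E[\psi_iI(e_i>t)]=K(F_i(t))$. By Lemma A.1,

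$$E_i(\psi_i\hat\theta_i)=\int_{\underline y_i}^{\overline y_i}K(F_i(t))\,dt.$$

On $[-1,1]$, (A1) gives $f_i\le CK(F_i)$. The expected number of zero residuals with $|e_i|\le1$ is therefore at most $CE\|v\|_1$. At any other zero residual, $|\hat\theta_i|>1$, so one of $|u_i|,|v_i|,|\check\theta_i|$ exceeds $1/3$. The expected number of such indices is at most $C(\varepsilon+E\|v\|_1)$. □

**Proof of Corollary 3.2.** By (A.2), $\check\theta(\cdot)$ is $c_1^{-1}$-Lipschitz. The noise is bounded and some realization has $\|\check\theta\|_\infty\le\delta_n$. Both least squares fits therefore always have Euclidean norm $O(\sqrt n)$.

Add the constraint $\|\theta\|_\infty\le B=n^2$, which does not change these fits. The tail term of $\varepsilon$ is $O(n^{-2})$, so $\varepsilon=O(\delta_nS_\eta)$. Also $S_\eta=O(n\delta_n)$. Since

$$\|u\|_1\le\Big(n\sum_iH(u_i)\Big)^{1/2}+\sum_iH(u_i),$$

Theorem 3.1 gives the stated bound in expectation for the constrained fit. In particular, its expected $\ell_1$ norm is $O(n)$, so the constraint is inactive with probability tending to one. On that event, convexity shows that it is the unconstrained fit. □

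**Proof of Theorem 3.3.** We replace the summands of the objective one at a time. At each step we condition on the other errors and minimize over the other coordinates. It is therefore enough to take $n=1$.

Let $\xi=F(e)$, which is uniform. For a bounded random variable $\vartheta$ with distribution function $G$, the Hoeffding–Fréchet bound gives

$$E(r-\ell)(\vartheta)=\int\mathrm{Cov}\big(I(\xi>F(t)),I(\vartheta>t)\big)\,dt\le\int\{\min(F,G)-FG\}\,dt.\tag{A.8}$$

Equality holds for $\vartheta'=G^{-1}(\xi)$. In the same way,

$$E\psi\vartheta\le E\psi\vartheta'=\int K(G)\,dt,\qquad E\chi\vartheta'=\int J(G)\,dt,$$

where $J(x)=x(1-x)-K(x)\ge0$.

To prove (3.1), let $\vartheta$ minimize $\ell+g$, and evaluate the other objective at $\vartheta'$. Since $\vartheta$ and $\vartheta'$ have the same law, it suffices to prove

$$\int\{\min(F,G)-FG\}\,dt-Er(\vartheta)\le\int\{(1+a)K(G)+bJ(G)\}\,dt-E\tilde r(\vartheta).$$

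We compare integrands at $t>0$. The case $t<0$ follows by replacing $(e,\tau)$ with $(-e,1-\tau)$. At $t>0$, the integrands of $Er(\vartheta)$ and $E\tilde r(\vartheta)$ are $(F-\tau)(1-G)$ and $\tilde r'(t)(1-G)$. So we need

$$\tau(1-G)-(F-G)_+\le(1+a)K(G)+bJ(G)-\tilde r'(t)(1-G).$$

If $G\le\tau$, the left side is $K(G)-(F-\tau)$, and $\tilde r'(t)\le F-\tau$ suffices. If $G>\tau$, then $K(G)=\tau(1-G)$ and $J(G)=(G-\tau)(1-G)$. The inequality then follows from $\tilde r'(t)\le a\tau+b(G-\tau)+(F-G)_+$.

To prove (3.2), let $\vartheta\in\mathcal I$ minimize the right-hand objective, and evaluate $\ell+g$ at $\vartheta'$. On $\mathcal I$,

$$\min(F,G)-FG=\min\{F(1-G),G(1-F)\}\ge(1-a)K(G).$$

Outside $\mathcal I$ both sides vanish. The equality case of (A.8) finishes the proof. □

The next identity is related to the optional stopping arguments used for convex hulls in [2]. Let $\phi_i=F_i(1-F_i)/f_i$ on $[-1,1]$, and define

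$$T_i(t)=(r_i-\ell_i)([t]_{-1}^1),\qquad\zeta_i=T_i(\hat\theta_i)-\phi_i(e_i)I(\hat\theta_i=e_i,\ |e_i|<1).$$

**Lemma A.3** *Under (A1) and (A2), $E\prod_i(1+\lambda\zeta_i)=1$ for every real $\lambda$.*

**Proof.** Let $\zeta_i^\circ=T_i(e_i)-\phi_i(e_i)I(|e_i|<1)$, which depends on $e_i$ alone. We have $T_i'(t)=(F_i(t)-I(e_i\le t))I(|t|<1)$. Hence, for every $y$,

$$E[(T_i(e_i)-T_i(y))I(e_i>y)]=\int_y^\infty F_i(1-F_i)I(|t|<1)\,dt=E[\phi_i(e_i)I(e_i>y,\ |e_i|<1)].$$

Thus $\zeta_i^\circ$ and $T_i(y)$ have the same integral over $\{e_i>y\}$. The same holds over $\{e_i<y\}$. Taking $y=0$ shows that $E\zeta_i^\circ=0$.

Now let $\Gamma$ be a bounded function of $\hat\theta$ and the errors other than $e_i$. By Lemma A.1, $\Gamma$ is constant on each of the two half-lines. There $\zeta_i$ equals $T_i(\underline y_i)$ or $T_i(\overline y_i)$, while between them $\zeta_i=\zeta_i^\circ$. Therefore $E\zeta_i\Gamma=E\zeta_i^\circ\Gamma$. We may thus replace each $\zeta_i$ in the product by $\zeta_i^\circ$, one at a time. The resulting factors are independent with mean one. □

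We use the following form of Talagrand's convex distance inequality [23]. Let $\Phi$ be a function on a product probability space. Suppose that for every $y$ there is a vector $d(y)$ with $\|d(y)\|_2\le\varrho$ such that $\Phi(y')\le\Phi(y)+\sum_i|d_i(y)|I(y_i\ne y_i')$ for all $y'$. Then

$$P(|\Phi-\mathrm{med}\,\Phi|\ge t)\le4e^{-t^2/(4\varrho^2)}.\tag{A.9}$$

In particular, the mean and the median differ by $O(\varrho)$.

**Proof of Theorem 4.1.** Constants may now depend on $B$. Fix $t_0\in(0,1)$ and then a small $\eta>0$. Write $\bar V=EV(\psi)$, $R_w=E\|\check\theta\|_w^2$, and

$$\mathcal O(\theta)=\sum_i(r_i-\ell_i)(\theta_i),\qquad\mathcal T(\theta)=\sum_i\theta_i^2I(|\theta_i|\ge t_0).$$

*Step 1: perturbed optimal values.* We claim that there are $c_0>0$ and $\Delta=\Delta(\eta)>0$, neither depending on $t_0$, with $\Delta/\eta\to0$ as $\eta\to0$, such that

$$E\min_\theta\{Q-t_1(\mathcal O-D)-t_2(\|\theta\|_w^2-R_w)-t_3\mathcal T\}\ge\bar V-\Delta S-o(S)\tag{A.10}$$

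whenever $|t_1|,|t_2|\le c_0\eta$ and $0\le t_3\le c_0\eta$.

The random part of this objective is $(1+t_1)L$, and the rest is lower semicontinuous. Apply (3.1) with $a=\eta^2$ and $b=\eta$, followed by (A.1) with

$$z=(1+t_1)\{(1+\eta^2)\psi+\eta\chi\},\qquad x=\check\theta(z).$$

The left side of (A.10) is then at least

$$EV(z)+t_1D+t_2R_w+E\sum_i\inf_{|y|\le B}\{\mu_i(y)-w_ix_iy+w_ix_i^2/2\},\tag{A.11}$$

where

$$\mu_i(y)=(1+t_1)\tilde r_i(y)-t_1r_i(y)-t_2w_iy^2-t_3y^2I(|y|\ge t_0).$$

On $[-B,B]$ we have $\tilde r_i\ge\eta r_i$ and $r_i(y)\ge c_1y^2/(2B)$. For small $c_0$, it follows that $\mu_i(y)\ge c\eta y^2$ there. In a neighborhood of zero that does not depend on $i$ or $n$, $\mu_i(y)=r_i(y)-t_2w_iy^2$.

If $|x_i|>\delta$, the infimum in (A.11) is at least $-c_2B^2$. If $|x_i|\le\delta$, comparison with $y=0$ shows that only $|y|\le C\delta/\eta$ matters. For small $\delta$, on that range,

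$$\mu_i(y)\ge\{w_i/2-t_2w_i-\omega(C\delta/\eta)\}y^2.$$

Minimizing the resulting quadratic bounds the infimum below by

$$-t_2w_ix_i^2-C\{\eta^2+\omega(C\delta/\eta)\}x_i^2.$$

By (A.2) and (A4), $E\|x-\check\theta\|_w^2\le C\eta S$ for large $n$. Hence $|E\|x\|_w^2-R_w|\le C\sqrt\eta\,S$. By (A.3), (A4) and $E\langle\chi,\check\theta\rangle=0$,

$$EV(z)\ge\bar V-t_1D-C\{\eta^2+\eta\,\Omega(2\eta)\}S-o(S).$$

Insert these bounds in (A.11), use (A3), and let first $n\to\infty$ and then $\delta\to0$. This gives (A.10) with $\Delta=C\eta\{\Omega(2\eta)+\sqrt\eta\}$.

*Step 2: concentration.* Let

$$\mathcal B=\{\|\theta\|_w^2\le8(c_2+1)S\},\qquad\check Q(\theta)=\tfrac12\|\theta\|_w^2-\langle\psi,\theta\rangle+g(\theta).$$

The ball meets the domain of $g$, because $R_w\le c_2S$. Changing $e_i$ changes $\ell_i(\theta_i)$ and $\psi_i\theta_i$ by at most $|\theta_i|$ each. Thus (A.9) applies, with $\varrho=O(\sqrt S)$, to each minimum over $\mathcal B$ used below.

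Use (A.10) with $t_1,t_2=\pm c_0\eta$ and $t_3=c_0\eta$, and note that $E\min_{\mathcal B}\check Q\ge\bar V$. With probability at least $1-e^{-cS}$, every $\theta\in\mathcal B$ satisfies

$$Q(\theta)\ge\bar V-2\Delta S+c_0\eta\big\{|\mathcal O(\theta)-D|+\big|\|\theta\|_w^2-R_w\big|+\mathcal T(\theta)\big\},\qquad\check Q(\theta)\ge\bar V-\Delta S.\tag{A.12}$$

Next, let $\theta^\dagger$ minimize $Q+\check Q$ without restriction. Strong convexity of $\check Q$ gives

$$\tfrac12\|\theta^\dagger-\check\theta\|_w^2\le Q(\check\theta)-M.$$

By (A.6) and (A3), $EQ(\check\theta)\le\bar V+o(S)$. By (A.10) with all $t_j=0$, $EM\ge\bar V-\Delta S-o(S)$. For small $\eta$ and large $n$, we obtain $E\|\theta^\dagger\|_w^2\le(2c_2+1)S$. Hence $P(\theta^\dagger\in\mathcal B)\ge3/4$.

The minimum of $Q+\check Q$ has mean at most $2\bar V+o(S)$. By the Efron–Stein inequality, its variance is at most $4E\|\theta^\dagger\|_2^2=O(S)$. So the median of $\min_{\mathcal B}(Q+\check Q)$ is at most $2\bar V+o(S)$. By (A.9), with probability at least $1-e^{-cS}$ there is $\theta^*\in\mathcal B$ such that

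$$Q(\theta^*)+\check Q(\theta^*)\le2\bar V+\Delta S.\tag{A.13}$$

*Step 3: proof of (a).* On the events (A.12) and (A.13),

$$Q(\theta^*)\le\bar V+2\Delta S,\qquad\check Q(\theta^*)\le\bar V+3\Delta S.$$

The convex set $\mathcal C=\{Q\le\bar V+3\Delta S\}$ contains $\theta^*$ and every $\theta$ with $Q(\theta)\le M+\Delta S$. Put $\epsilon'=5\Delta/(c_0\eta)$, which tends to zero with $\eta$. By (A.12), on $\mathcal C\cap\mathcal B$,

$$|\mathcal O(\theta)-D|+\big|\|\theta\|_w^2-R_w\big|+\mathcal T(\theta)\le\epsilon'S.\tag{A.14}$$

Thus $\mathcal C$ does not meet the boundary of $\mathcal B$, and $\mathcal C\subset\mathcal B$. For $\theta,\theta'\in\mathcal C$, the midpoint is also in $\mathcal C$, so

$$\|\theta-\theta'\|_w^2=2\|\theta\|_w^2+2\|\theta'\|_w^2-4\|(\theta+\theta')/2\|_w^2\le8\epsilon'S.$$

By strong convexity, the minimizer of $\check Q$ over $\mathcal B$ is within $(8\Delta S)^{1/2}$ of $\theta^*$ in the norm $\|\cdot\|_w$. It is therefore interior to $\mathcal B$, and so equals $\check\theta$. Taking $\eta$ small proves (a).

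*Step 4: proof of (b).* The $\zeta_i$ are uniformly bounded, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For small $\lambda>0$, Lemma A.3 and Markov's inequality give

$$\Big|\sum_i\zeta_i\Big|\le\lambda\sum_i\zeta_i^2+\lambda S$$

with probability at least $1-2e^{-\lambda^2S}$. Since $\hat\theta\in\mathcal B$, we have $\sum_i\zeta_i^2\le C(S+N)$.

By (A.14), at most $\epsilon'S/t_0^2$ indices have $|\hat\theta_i|\ge t_0$, and each contributes $O(1)$ to $\mathcal O(\hat\theta)-N_w-\sum_i\zeta_i$. At any other index, $T_i(\hat\theta_i)=(r_i-\ell_i)(\hat\theta_i)$, and a zero residual there has

$$|\phi_i(e_i)-\tau(1-\tau)/w_i|\le C\omega(t_0).$$

Using (A.14) for $\mathcal O(\hat\theta)$, we obtain

$$|N_w-D|\le C\{\lambda+\omega(t_0)\}(S+N)+C\epsilon'S/t_0^2.$$

Finally, $N\le CN_w\le C(S+|N_w-D|)$. Choosing first $\lambda$ and $t_0$ small, and then $\eta$ small, proves (b). □

In the two remaining proofs, we show that the unrestricted least squares fits are uniformly within $o(1)$ of $\theta^0$ with probability $1-O(n^{-3})$. On this event they equal the restricted fits. By (A.2), they are always within $O(\sqrt n)$ of $\theta^0$ in Euclidean norm. Thus (A3) holds, and $D$, $R$ and the expectations in (A4) can be computed without the restriction, up to $o(1)$.

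**Proof of Corollary 5.1.** Applying (A.2) to a coordinate vector gives $c_1\sum_jA_{ij}^2\le A_{ii}$. Hoeffding's inequality then gives the required uniform bound. Further,

$$D=\tau(1-\tau)\,\mathrm{tr}A,\qquad\|\beta\|_2^2\le R\le\|\beta\|_2^2+C\,\mathrm{tr}A.$$

The numerator in (A4) is at most $2\eta\,\mathrm{tr}A$. □

**Proof of Corollary 5.2.** We check the assumptions along an arbitrary sequence $\nu\in\mathcal N$.

The penalty is invariant under adding an intercept spline. So $\check\theta$ splits, orthogonally for $\|\cdot\|_w$, into a $q$-dimensional linear projection and another penalized fit. The first contributes at least $\tau(1-\tau)q/c_2$ to $D$, and the second contributes a nonnegative amount. Thus $S\ge cq$.

Let $P$ be the Euclidean projection on the column space of $\Pi$. By (A.2),

$$\|\check\theta^{a,b}-\check\theta\|_2\le C\eta(\|P\psi\|_2+\|P\chi\|_2),\qquad|a|,b\le\eta.$$

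The numerator in (A4) is therefore $O(\eta q)$, and (A4) holds.

For the uniform bound, let each entry of $\gamma_k^0$ be a value of $\alpha_k$ on the support of the corresponding B-spline. Then $\|\Pi\gamma^0-\theta^0\|_\infty\to0$ and $\|\gamma^0\|_\infty=O(1)$, while $\|\gamma_k^0\|_2\asymp\sqrt q$ for $1\le k\le s$. For $z=(1+a)\psi+b\chi$, write

$$\check\theta(z)=\Pi\check\gamma,\qquad d=\check\gamma-\gamma^0,\qquad y=\Pi^\top\{z+W(\theta^0-\Pi\gamma^0)\}.$$

By (A5) and Hoeffding's inequality, $\|y\|_\infty=o(n/q)$ with probability $1-O(n^{-3})$. On this event, comparing the objective at $\check\gamma$ and $\gamma^0$ gives

$$\|d\|_2\le C(q/n)(\|y\|_2+n\bar\nu)=o(\sqrt q).$$

Hence $\|\check\gamma_k\|_2\asymp\sqrt q$ for $1\le k\le s$. Any penalized block with $\check\gamma_k=0$ has $d_k=0$, and we discard it. On the remaining blocks, the optimality condition is

$$(\Pi^\top W\Pi+\Lambda)d=y-\Lambda\gamma^0.$$

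Here $\Lambda$ is diagonal, with entries $n\nu_k/\|\check\gamma_k\|_2$ on block $k\ge1$ and zeros on the intercept block. The right side is $o(n/q)$ in the supremum norm.

Order the coordinates by knot, and multiply the matrix on both sides by $\{(n/q)I+\Lambda\}^{-1/2}$. The result is positive definite, with fixed bandwidth and eigenvalues between two positive constants. The entries of the inverse of such a matrix decay geometrically away from the diagonal, with constants depending only on these bounds [8]. It follows that $\|d\|_\infty=o(1)$, as required.

Theorem 4.1 now applies uniformly over any nonrandom subset of $\mathcal N$ of polynomial size, because $\log n=o(q)$. This proves the second statement.

For the first, take an $n^{-3}$-net of $\mathcal N$, and let $\nu'$ be the net point nearest to $\nu$. On the restricted domain $\|\gamma\|_2=O(\sqrt q)$, so $|g_\nu-g_{\nu'}|=O(1/n)$. Hence $\hat\theta_\nu$ minimizes the quantile objective for $\nu'$ up to $O(1/n)$. By strong convexity, $\|\check\theta_\nu-\check\theta_{\nu'}\|_2^2=O(1/n)$, and so $S_\nu=S_{\nu'}+O(1)$. Theorem 4.1(a) at $\nu'$ completes the proof. □
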